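\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,enumitem,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LS}{\mathrm{LS}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Logarithmic Sobolev and transportation inequalities for noisy SGD
in two-layer networks, uniformly in time and width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

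\begin{abstract}
We consider a two-layer network of width $N$ with a bounded smooth activation, trained on bounded labels by online stochastic gradient descent (SGD) with quadratic loss, step size $O(1/N)$, ridge penalty $\lambda$ and added Gaussian noise at temperature $\tau$. For \emph{every} $\lambda>0$ and $\tau>0$, and all large $N$, we prove that a logarithmic Sobolev inequality for the initialization law propagates to the joint law of the parameters, with a constant independent of \emph{both the iteration and the width}. Talagrand's inequality $T_2$ follows, along the trajectory and for the invariant law. The updates need not be contractive, and no functional inequality is assumed for the data. We also obtain width-independent exponential contraction in $\W_2$, up to a prefactor, from starting points with bounded empirical second moment, and uniform-in-time Gaussian concentration of the predictions around their mean-field limit at rate $N^{-1/2}$. The results extend to non-gradient updates whose mean-field equation has a globally attracting, linearly stable equilibrium.
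\end{abstract}

\section{Introduction}

A two-layer network with parameters $\theta=(\theta^1,\dots,\theta^N)\in\cE=(\R^D)^N$ and activation $\sigma_*:\R^D\times\R^d\to\R$ predicts
\[
\hat y_\theta(x)=\frac1N\sum_{i=1}^N\sigma_*(\theta^i,x).
\]
Given independent samples $z_k=(x_k,y_k)$ of law $\pi$, noisy online SGD~\cite{MMN} is the recursion
\begin{equation}\label{eq:SGD}
\theta^i_{k+1}=(1-\gamma\lambda)\theta^i_k
+\gamma\big(y_{k+1}-\hat y_{\theta_k}(x_{k+1})\big)\nabla\sigma_*(\theta^i_k,x_{k+1})
+\sqrt{2\tau\gamma}\,\xi^i_{k+1}.
\end{equation}
The $\xi^i_k$ are standard Gaussian vectors, independent of each other, of the data and of $\theta_0$. We write $\nu_k$ for the law of $\theta_k$ and $\mu^N_k=\frac1N\sum_i\delta_{\theta^i_k}$. When the neurons start i.i.d.\ from $\mu_0$, the measure $\mu^N_k$ approximates $\bar\mu_{\gamma k}$, where $\bar\mu_0=\mu_0$ and
\begin{equation}\label{eq:MF}
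\partial_t\bar\mu_t=\tau\Delta\bar\mu_t-\nabla\cdot\Big(\Big(\E_\pi\big[(y-\langle\sigma_*(\cdot,x),\bar\mu_t\rangle)\nabla\sigma_*(w,x)\big]-\lambda w\Big)\bar\mu_t\Big).
\end{equation}

Guillin, Nectoux and Stos~\cite{GNS} control this approximation for all times by proving transportation inequalities for $\nu_k$. They work with $\tau=0$ and take $\lambda$ so large that each update is a contraction. In that regime any two neurons approach each other exponentially fast, so the network ends up with a single feature. The question we address is whether such inequalities survive when the regularization is weak and the neurons can occupy several wells.

For $\tau=0$ the inequality $T_2$ does not survive (see Section~\ref{sec:LSI}). We show that it does for every $\tau>0$, in the stronger form of a logarithmic Sobolev inequality (Theorem~\ref{thm:LSI}). There are two obstacles. The law $\nu_k$ has no usable formula, even at $k=\infty$, because at step size $1/N$ the sampling noise affects the predictions as much as the Gaussian noise does. Moreover, two copies of~\eqref{eq:SGD} driven by the same noise can separate exponentially fast.

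The proof has three steps.
\begin{itemize}
\item We perturb the starting point and rearrange the noise of each neuron so that the perturbation nearly disappears after a long time $T$. The rearrangement is not adapted, and it almost preserves the Gaussian measure. This gives a \emph{reverse} logarithmic Sobolev inequality with constant $O(T^{-2})$, for densities whose entropy is small compared with $N$ (Proposition~\ref{prop:block}).
\item Since $T^{-2}\ll T^{-1}$, a renewal argument turns this inequality into exponential decay of Fisher information, up to an exponentially small error (Proposition~\ref{prop:decay}).
\item An induction in time removes the restriction on the entropy. The part of a density that violates it is handled by an inequality with defect $O(N)$.
\end{itemize}

\paragraph{Related works.}
Exponential convergence of~\eqref{eq:MF} was proved in~\cite{NWS,Chizat}, and we use this result. Long-time finite-width estimates appear in~\cite{CRW,SWN,AL}. Without added noise, \cite{GB,WY} obtain uniform-in-time estimates from the decay of the limiting loss.

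The closest results to ours are the width-independent logarithmic Sobolev inequalities of Wang~\cite{Wang} and of Chewi, Nitanda and Zhang~\cite{CNZ}; see also~\cite{GLWZ,BBD,M26}. They concern the \emph{Gibbs measure} of the continuous-time, full-gradient system and rely on its explicit density. Along the dynamics, time-uniform functional inequalities and $\W_2$ contraction are known for convex potentials~\cite{Malrieu}, and at high temperature or under perturbative conditions~\cite{M23,MRW}. To our knowledge, a logarithmic Sobolev inequality uniform in both time and width, at arbitrary positive $\lambda$ and $\tau$, is new even for the continuous-time system.

We borrow several ideas. Compensating a perturbation by a non-adapted variation of the noise is the method of Hairer and Mattingly~\cite{HM06}. Lemma~\ref{lem:harnack} rests on a Harnack inequality obtained by coupling and change of measure, as in~\cite{ATW}. Linearized mean-field equations are used for long-time estimates in~\cite{DT,Cormier}.

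\bigskip

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:ext} treats non-gradient updates.

\paragraph{Notation.}
The norm $|\cdot|$ is Euclidean, on $\cE$ as well, and $\W_p$ is the associated Wasserstein distance. Set $\cE_R=\{\theta:|\theta|^2\le RN\}$. The $k$-step transition kernel of~\eqref{eq:SGD} is $P_k$, and $H(\cdot\,|\,\cdot)$ is relative entropy. We write $\nu f=\langle f,\nu\rangle=\int f\,d\nu$. For $f\ge0$,
\[
\Ent_\nu f=\nu(f\log f)-\nu f\log\nu f,\qquad \Gamma(f)=|\nabla f|^2/f\quad(0/0=0).
\]
Unless stated otherwise, test functions are in $\mathcal C^1_b$, that is, bounded with a bounded continuous gradient.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

We write $\nu\in\LS(A)$ if $\Ent_\nu f\le A\,\nu\Gamma(f)$ for all $f\ge0$.

\begin{enumerate}[label={(A\arabic*)},font=\bfseries]
\item\label{A1} The activation is measurable and $\mathcal C^3$ in its first variable. It is bounded by $M$, as are its first three derivatives in that variable.
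\item\label{A2} The labels satisfy $|y|\le M$, $\pi$-almost surely.
\item\label{A3} $\lambda>0$, $\tau>0$, and $0<\gamma\le\alpha/N$ for a fixed $\alpha>0$.
\item\label{A4} $\nu_0\in\LS(A_0)$ and $\int|\theta|^2d\nu_0\le A_0N$.
\end{enumerate}

No relation between these constants is required. An example is $\sigma_*(w,x)=\tanh(w\cdot x)$ with bounded inputs. The law $\pi$ may be discrete, so sampling with replacement from a finite data set is covered. Assumption~\ref{A4} holds for $\mu_0^{\otimes N}$ whenever $\mu_0$ satisfies a logarithmic Sobolev inequality, and for every Dirac mass in $\cE_{A_0}$.

All constants in this section depend only on $(M,D,\lambda,\tau,\alpha,A_0)$. We do not track this dependence.

\subsection{Functional inequalities for the SGD dynamics}\label{sec:LSI}

We recall three consequences of $\nu\in\LS(A)$, see~\cite{OV,BGL}. They are the Poincar\'e inequality $\Var_\nu\psi\le2A\,\nu|\nabla\psi|^2$, the transportation inequality $\W_2^2(\cdot,\nu)\le4A\,H(\cdot\,|\,\nu)$, called $T_2$, and the tail bound
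\begin{equation}\label{eq:herbst}
\nu(\psi\ge\nu\psi+r)\le e^{-r^2/(4A)}\qquad\text{for $1$-Lipschitz $\psi$ and $r>0$.}
\end{equation}

\begin{theorem}\label{thm:LSI}
Assume \ref{A1}--\ref{A4}. There exist $A$ and $N_\star$ such that $\nu_k\in\LS(A)$ for all $N\ge N_\star$ and all $k\ge0$. In particular,
\[
\W_2^2(\nu,\nu_k)\le4A\,H(\nu\,|\,\nu_k)\qquad\text{for every probability measure $\nu$ on $\cE$.}
\]
\end{theorem}

The property $\LS(A)$ passes to weak limits. At fixed $N$ and $\gamma$, the chain converges to a unique invariant law by Harris' theorem. At fixed $N$, it converges to a diffusion as $\gamma\to0$. We therefore obtain the following.

\begin{corollary}
Assume \ref{A1}--\ref{A4} and $N\ge N_\star$. The invariant law of~\eqref{eq:SGD} satisfies $\LS(A)$. So does, at every time, the law of the Langevin particle system started from $\nu_0$,
\[
d\theta^i_t=\big(\E_\pi[(y-\hat y_{\theta_t}(x))\nabla\sigma_*(\theta^i_t,x)]-\lambda\theta^i_t\big)dt+\sqrt{2\tau}\,dB^i_t .
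\]
\end{corollary}

Although individual updates may expand distances, the transition kernels eventually contract them.

\begin{theorem}\label{thm:contraction}
Assume \ref{A1}--\ref{A3} and fix $A_0>0$. There exist $C,c,N_\star>0$ such that, for $N\ge N_\star$, $k\ge0$ and $\theta,\theta'\in\cE_{A_0}$,
\begin{align*}
|\nabla P_k\psi|^2(\theta)&\le Ce^{-c\gamma k}P_k|\nabla\psi|^2(\theta),\\
\W_2^2\big(P_k(\theta,\cdot),P_k(\theta',\cdot)\big)&\le Ce^{-c\gamma k}|\theta-\theta'|^2 .
\end{align*}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:LSI} is false for $\tau=0$. Take $D=1$, $\sigma_*(w,x)=-\cos w$, $y=3$, $\lambda=1$, $\gamma<1/5$ and a standard Gaussian initialization. Each update has the form $w\mapsto w+\gamma(a\sin w-w)$ with $a\in[2,4]$. This map is odd and increasing, and it is at least $(1+\gamma/2)w$ on $[0,1]$. Thus $\theta^1_k$ keeps its initial sign, while $\P(|\theta^1_k|<1)\to0$. The Poincar\'e constant of $\nu_k$ tends to infinity with $k$, and so does its $T_2$ constant.
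\end{remark}

\subsection{Uniform bias decay and concentration around mean-field}

As in~\cite{GNS}, let $\Delta^{N,\circ}_k$ denote any of the three discrepancies
\[
|\langle\varphi,\mu^N_k-\bar\mu_{\gamma k}\rangle|,\qquad
\SW_1(\mu^N_k,\bar\mu_{\gamma k}),\qquad
\W_1(\mu^N_k,\bar\mu_{\gamma k}).
\]
Here $\varphi$ is a fixed $1$-Lipschitz function, and $\SW_1$ is the average of $\W_1$ over one-dimensional projections. Put $\kappa_N=N^{-1/2}$ for the first two. For the third, let $\kappa_N$ be $N^{-1/2}$, $N^{-1/2}\log(1+N)$ or $N^{-1/D}$, according as $D=1$, $D=2$ or $D\ge3$.

\begin{theorem}\label{thm:conc}
Assume \ref{A1}--\ref{A4} with $\nu_0=\mu_0^{\otimes N}$. There exist $C$ and $N_\star$ such that, for each $N\ge N_\star$, $k\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Delta^{N,\circ}_k\le C\kappa_N+C\sqrt{\frac{\log(1/\delta)}N}.
\]
\end{theorem}

\paragraph{Application to the network output.}
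Take $\varphi=\sigma_*(\cdot,x)/M$. For each input $x$ and each iteration $k$, the prediction $\hat y_{\theta_k}(x)$ is then within $C\sqrt{\log(2/\delta)/N}$ of its mean-field value with probability at least $1-\delta$.

\section{Proofs}\label{sec:proofs}

Constants $C,c>0$ may depend on the constants in \ref{A1}--\ref{A4}, on $D$, and on a radius $R$ once one is fixed. Any further dependence is shown by a subscript. No constant depends on $N$, $\gamma$ or $k$. We take $N$ large, so that $\gamma$ is small.

We use the chain rule and the entropy inequality: for a kernel $P$ and $f\ge0$,
\begin{equation}\label{eq:ent}
\Ent_{\nu P}f=\nu(\Ent_Pf)+\Ent_\nu(Pf),\qquad
\E[fU]\le\Ent f+\E f\,\log\E e^U .
\end{equation}
For a centered random variable $U$, let $\|U\|_G$ be the least $s$ such that $\E e^{tU}\le e^{s^2t^2/2}$ for all $t\in\R$. This norm is equivalent to $\sup_{p\ge1}p^{-1/2}\|U\|_{L^p}$, and its square is subadditive for independent variables. By~\eqref{eq:ent},
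\begin{equation}\label{eq:subG}
|\E[fU]|^2\le2\|U\|_G^2\,\E f\,\Ent f .
\end{equation}

\subsection{SGD dynamics}

Rescaling the parameters, the labels and the activation reduces the problem to $2\tau=1$. With $\rho=1-\gamma\lambda$, the recursion reads
\begin{equation}\label{eq:chain}
\theta_{j+1}=\rho\theta_j+\gamma F(\theta_j,z_{j+1})+\sqrt\gamma\,\xi_{j+1}.
\end{equation}
By \ref{A1}--\ref{A2},
\begin{equation}\label{eq:F}
|F^i|\le C,\qquad
|F^i(\theta,z)-F^i(\theta',z)|\le C\Big(1\wedge|\theta^i-\theta'^i|+\frac1N\sum_l1\wedge|\theta^l-\theta'^l|\Big).
\end{equation}
A \emph{round} consists of $n_1=\lceil1/\gamma\rceil$ steps, and $\sP=P_{n_1}$. The integers $T$ and $L$ count rounds. For $f\ge0$ we put $H_\theta(f)=\Ent_{\sP^T(\theta,\cdot)}f/\sP^Tf(\theta)$, the value of $T$ being clear from the context.

A \emph{noise direction} is a bounded random vector $h=(h_j)_{0\le j<n}$, where $h_j$ is the component along $\xi_{j+1}$. It has \emph{divergence} $\nabla^*h$ if $\E[\partial_h\Phi]=\E[\Phi\,\nabla^*h]$ for all $\mathcal C^1_b$ functions $\Phi$ of the noise. We call $h$ \emph{predictable} if $h_j$ depends only on the data and on $\xi_1,\dots,\xi_j$. In that case
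\[
\nabla^*h=\sum_jh_j\cdot\xi_{j+1},\qquad\|\nabla^*h\|_G\le\operatorname{ess\,sup}|h| .
\]

\begin{lemma}\label{lem:basic}
The following estimates hold.
\begin{enumerate}[label={\normalfont(\roman*)}]
\item For $k\le Tn_1$, $|\nabla P_k\psi|\le C_TP_k|\nabla\psi|$ and $\Gamma(P_kf)\le C_TP_k\Gamma(f)$.
\item For $k\le Tn_1$, $P_k(\theta,\cdot)\in\LS(C_T)$. If $\nu\in\LS(A)$, then $\nu P_k\in\LS(C_T(1+A))$.
\item For $k\ge n_1$, $\Gamma(P_kf)\le C\Ent_{P_k}f$ and $|\nabla P_k\psi|^2\le CP_k(\psi^2)$.
\item For all $k$, $\int e^{c|\theta|^2}d\nu_k\le e^{CN}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each update is $(1+C\gamma)$-Lipschitz. With the Cauchy--Schwarz inequality this gives (i).

By~\cite{CCN}, a measure supported in a ball of radius $r$, convolved with $\mathcal N(0,tI)$, satisfies $\LS(Ct)$ with $C$ depending only on an upper bound for $r^2/t$. For $P_1(\theta,\cdot)$ we have $t=\gamma$ and $r^2\le C\gamma^2N\le C\alpha\gamma$. Hence $P_1(\theta,\cdot)\in\LS(C\gamma)$. The chain rule and (i) give (ii).

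For $v\in\cE$ put
\begin{equation}\label{eq:control}
d_j=\rho^j(1-j/n_1)_+\,v,\qquad
a_j=\gamma^{-1/2}(d_{j+1}-\rho d_j)-\gamma^{1/2}\nabla F(\theta_j,z_{j+1})d_j .
\end{equation}
The direction $a$ is predictable, is supported in the first round, and satisfies $|a|\le C|v|$. If the starting point moves along $v$ and the noise along $a$, then $\theta_j$ moves along $d_j$. Therefore
\begin{equation}\label{eq:bismut}
v\cdot\nabla P_kf(\theta)=-\E[f(\theta_k)\nabla^*a],\qquad k\ge n_1 .
\end{equation}
Now (iii) follows from~\eqref{eq:subG} and the Cauchy--Schwarz inequality.

Finally, $\theta_k-\rho^k\theta_0$ is the sum of a centered Gaussian vector with covariance at most $CI$ and a vector whose $N$ components are bounded by $C$. With \ref{A4} and~\eqref{eq:herbst}, this gives (iv).
\end{proof}

The next lemma says that the ridge term alone dissipates entropy above a certain level. Its proof uses only~\eqref{eq:chain} and~\eqref{eq:F}, and allows $F$ to depend on time.

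\begin{lemma}\label{lem:harnack}
Suppose that two independent points $\theta,\theta'$ of law $\nu$ satisfy $\sum_i1\wedge|\theta^i-\theta'^i|^2\le m$ almost surely and $\E e^{c|\theta-\theta'|^2}\le e^m$. Then, for $T\ge1$ and bounded measurable $f\ge0$,
\[
\Ent_\nu(\sP^Tf)\le CT^{-2}\Ent_{\nu\sP^T}f+CT^3m\,\nu\sP^Tf .
\]
\end{lemma}

\begin{proof}
Let $n=Tn_1$ and $g=\sP^Tf$. Normalize $\nu g=1$ and put $H=\Ent_{\nu\sP^T}f$. Fix $\theta,\theta'$, start the chain at $\theta$, and set $d_j=\rho^j\min\{1,(n-j)/n_1\}(\theta'-\theta)$. The sequence $\theta_j+d_j$ goes from $\theta'$ to $\theta_n$. It solves~\eqref{eq:chain} with noise $\xi_{j+1}+h_j$, where
\[
h_j=\gamma^{-1/2}(d_{j+1}-\rho d_j)-\gamma^{1/2}\big(F(\theta_j+d_j,z_{j+1})-F(\theta_j,z_{j+1})\big).
\]
This direction is predictable, and by~\eqref{eq:F},
\[
|h|^2\le\ell^2:=Ce^{-cT}|\theta-\theta'|^2+CT\sum_i1\wedge|\theta^i-\theta'^i|^2 .
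\]
The Gaussian change of measure gives $g(\theta')=\E[f(\theta_n)e^{-\nabla^*h-|h|^2/2}]$. By Jensen's inequality and~\eqref{eq:subG},
\[
\log g(\theta)-\log g(\theta')\le\ell\sqrt{2H_\theta(f)}+\ell^2/2\le T^{-2}H_\theta(f)+T^2\ell^2 .
\]
Integrate against $(g\nu)\otimes\nu$. The left side has integral at least $\Ent_\nu g$, because $\nu\log g\le0$. By~\eqref{eq:ent}, the integral of $H_\theta(f)$ is at most $H$, and that of $|\theta-\theta'|^2$ is at most $(H+m)/c$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:defect}
{\normalfont(i)} There is $C_1\ge1$ such that, for all $k$ and $f\ge0$,
\[
\Ent_{\nu_k}f\le C_1\,\nu_k\Gamma(f)+C_1N\,\nu_kf .
\]
{\normalfont(ii)} For $\theta\in\cE$, $\cB\subset\{1,\dots,N\}$ and $T\ge2$,
\[
\sum_{i\in\cB}|\nabla_i\log\sP^Tf(\theta)|^2\le C\big(T^{-2}+|\cB|/N\big)H_\theta(f)+CT^3|\cB| .
\]
\end{lemma}

\begin{proof}
(i) Lemma~\ref{lem:harnack} applies to every $\nu_k$ with $m=CN$. Fix $T$ such that its coefficient $CT^{-2}$ is at most $1/2$. For $k\ge Tn_1$, the chain rule and Lemma~\ref{lem:basic}(ii) give
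\[
\Ent_{\nu_k}f\le C_T\,\nu_k\Gamma(f)+\tfrac12\Ent_{\nu_k}f+C_TN\,\nu_kf .
\]
Smaller $k$ are covered by Lemma~\ref{lem:basic}(ii).

(ii) Normalize $\sP^Tf(\theta)=1$, and let $v$ be a unit vector supported on $\cB$. In~\eqref{eq:bismut}, write $\nabla^*a=U+U'$, where $U$ collects the terms $a^i_j\cdot\xi^i_{j+1}$ with $i\in\cB$. For $i\notin\cB$ we have $|a^i_j|\le C\sqrt{\gamma|\cB|}/N$. Thus $\|U'\|_G^2\le C|\cB|/N$, and~\eqref{eq:subG} bounds the contribution of $U'$.

For $U$, condition on the first-round data and on the first-round noise of the neurons outside $\cB$. Let $\nu$ be the conditional law of $\theta_{n_1}$. Two conditionally independent copies differ by a Gaussian plus a bounded term in each coordinate of $\cB$. By~\eqref{eq:F} and Gr\"onwall's lemma, they differ by at most $C|\cB|/N$ in every other coordinate. So Lemma~\ref{lem:harnack} applies to $\nu$ with $m=C|\cB|$. Conditionally, $U$ is still centered with $\|U\|_G\le C$. By~\eqref{eq:subG}, the Cauchy--Schwarz inequality and the chain rule,
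\[
|\E[f(\theta_{Tn_1})U]|^2\le C\,\E\,\Ent_\nu(\sP^{T-1}f)\le CT^{-2}H_\theta(f)+CT^3|\cB| .\qedhere
\]
\end{proof}

\subsection{One neuron in a prescribed field}

In this subsection $Y_0\in\R^D$ is deterministic and
\begin{equation}\label{eq:Y}
Y_{j+1}=\rho Y_j+\gamma b_j(Y_j)+\sqrt\gamma\,\xi_{j+1},
\end{equation}
where the $b_j$ are deterministic $\mathcal C^1$ fields with $|b_j|+|\nabla b_j|\le C$. Subtracting $\rho^jY_0$ preserves this class of recursions. We may thus assume $Y_0=0$, and all estimates are uniform in the starting point.

We first choose coordinates on the noise space. Let $n\ge n_1$ and $m=\lceil t_*/\gamma\rceil$, where $t_*>0$ is a small constant. Decompose the noise orthogonally as $(\xi',\zeta)$, with $\zeta=m^{-1/2}\sum_{n-m<j\le n}\xi_j$. Over the last $m$ steps, the Jacobians of~\eqref{eq:Y} are within $1/2$ of the identity. Hence
\[
\big\|(m\gamma)^{-1/2}\partial_\zeta Y_n-I\big\|\le1/2,
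\]
and $\zeta\mapsto Y_n$ is a uniformly bi-Lipschitz diffeomorphism. Moreover $|Y_n-G(\xi')-\varsigma\zeta|\le C$, where $c\le\varsigma\le C$ and $G$ is linear with bounded covariance. The conditional density of $Y_n$ given $\xi'$ therefore satisfies
\begin{equation}\label{eq:density}
C_K^{-1}\le p(w\,|\,\xi')\le C\qquad\text{if }|w|\le K\text{ and }|G(\xi')|\le K .
\end{equation}

\begin{lemma}\label{lem:mix}
If $U$ is a centered function of $\xi_1,\dots,\xi_j$ and $n\ge j$, then
\[
\|\E[U\,|\,Y_n]\|_G\le Ce^{-c\gamma(n-j)}\|U\|_G .
\]
\end{lemma}

\begin{proof}
Conditioning does not increase $\|\cdot\|_G$. By the Markov property, it suffices to gain a factor $1/2$ when $n=j+Tn_1$, for one constant $T$. Let $\|U\|_G=1$ and $u=\E[U\,|\,Y_n]$.

Each one-round kernel maps the function $|w|$ to at most $e^{-\lambda}|w|+C$. By~\eqref{eq:density}, these kernels satisfy a common minorization on every ball. Harris' theorem in the form of~\cite{HM11} states that they then contract one weighted total variation norm, with weight equivalent to $1+|w|$, by a common factor. Applied to the signed measure $\E[U\one_{Y_j\in\cdot}]$, which has mass zero, it gives $\E|u|\le Ce^{-cT}$.

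Next fix $T_0\le T$. Let $f$ be the normalized indicator of $\{u>t\}$, viewed as a function of $Y_n$. The entropy of $\E[f\,|\,Y_{j+T_0n_1}]$ is at most $\log(1/\P(u>t))$. By~\eqref{eq:subG} and Lemma~\ref{lem:harnack} for one neuron,
\[
t^2\le(\E[fU])^2\le2\Ent\big(\E[f\,|\,Y_j]\big)\le CT_0^{-2}\log\frac1{\P(u>t)}+CT_0^3 .
\]
The same holds for $-u$, so $\P(|u|>t)\le2\exp(T_0^5-cT_0^2t^2)$. Combining this with the bound on $\E|u|$, we get $\E\exp(cT_0^2u^2/2)\le2$ once $T$ is large in terms of $T_0$. Then $\|u\|_G\le C/T_0$, and we choose $T_0\ge2C$.
\end{proof}

The next lemma provides the rearrangement of the noise. Up to a remainder, the part of a random variable that cannot be seen from $Y_n$ is the divergence of a direction that does not move $Y_n$.

\begin{lemma}\label{lem:field}
Let $n=Tn_1$, and let $S$ be a centered function of $\xi_1,\dots,\xi_n$ with $\|S\|_G\le1$. There are a noise direction $h$ and a centered variable $q$ such that
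\[
|h|\le C_T,\qquad\partial_hY_n=0,\qquad\nabla^*h=S-\E[S\,|\,Y_n]-q .
\]
Moreover $\|q\|_G\le C$, $\E|q|\le T^{-2}$, and $|\E[fq]|^2\le T^{-2}\Ent f$ for every probability density $f$ with $\Ent f\le T^5$.
\end{lemma}

\begin{proof}
Let $u=\E[S\,|\,Y_n]$, $\Omega=\{|G|\le K,\ |Y_n|\le K\}$ and $S_K=(-K)\vee(S\wedge K)$. Set
\[
\tilde S=\one_\Omega\big(S_K-\E[S_K\,|\,Y_n,\one_\Omega]\big),\qquad q=S-u-\tilde S .
\]
The variable $q$ is centered and $\|q\|_{L^p}\le4\|S\|_{L^p}$, so $\|q\|_G\le C$. Since $\E[(S-u)\one_\Omega\,|\,Y_n]=-\E[(S-u)\one_{\Omega^c}\,|\,Y_n]$, we have
\[
\E|q|\le2\,\E|S-S_K|+2\,\E\big[|S-u|\one_{\Omega^c}\big].
\]
This tends to zero as $K\to\infty$, uniformly in $S$ and in the recursion. For each $t_0$, the same is then true of $\omega=\E[q^2e^{t_0|q|}]$, and $\E e^{tq}\le e^{\omega t^2}$ for $|t|\le t_0$. If $H=\Ent f\le T^5$, apply~\eqref{eq:ent} to $\pm tq$ with $t=t_0\sqrt{H/T^5}$. This gives
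\[
|\E[fq]|\le\sqrt H\,\big(T^{5/2}/t_0+\omega t_0\big).
\]
Choosing $t_0$, and then $K$, large in terms of $T$ proves the assertions on $q$.

It remains to construct $h$. A standard Gaussian measure conditioned on a convex set satisfies $\inf_a\E|\Phi-a|\le C\,\E|\nabla\Phi|$ with a universal constant~\cite{BL}. Given $Y_n$ and $\Omega$, by~\eqref{eq:density}, the law of $\xi'$ is comparable within a factor $C_K$ to the Gaussian measure conditioned on the convex set $\{|G|\le K\}$. So it satisfies the same inequality with a constant $C_K$.

The level sets of $Y_n$ are graphs of $C_T$-Lipschitz functions of $\xi'$. On each of them, $\tilde S$ is conditionally centered and bounded by $2K$. If $\Pi$ denotes the orthogonal projection onto $\ker\nabla Y_n$, we obtain
\[
|\E[\Phi\tilde S]|\le C_T\,\E|\Pi\nabla\Phi|,\qquad\Phi\in\mathcal C^1_b .
\]
By the Hahn--Banach theorem, the linear form $\Pi\nabla\Phi\mapsto\E[\Phi\tilde S]$ extends to all integrable vector fields. It is represented by a field $h'$ with $|h'|\le C_T$. Take $h=\Pi h'$.
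\end{proof}

\subsection{Linear response of the mean-field equation}\label{sec:response}

Let $\sH=L^2(\pi)$ and $\phi(w)=\sigma_*(w,\cdot)\in\sH$. For $r\in\sH$ put
\[
b[r](w)=\E_\pi[r(z)\nabla\sigma_*(w,x)].
\]
This field and its first two derivatives are bounded by $C\|r\|_\sH$.

Fix $\theta\in\cE_R$ and a unit vector $v\in\cE$. Let $\mu_t$ solve~\eqref{eq:MF} from $\frac1N\sum_i\delta_{\theta^i}$, and let $r_t=y-\langle\phi,\mu_t\rangle$ be its residual. Then $\mu_t$ is the average of the laws of the independent processes
\[
dX^i_t=\big(b[r_t](X^i_t)-\lambda X^i_t\big)dt+dB^i_t,\qquad X^i_0=\theta^i .
\]
The response $s_t\in\sH$ of the residual to the perturbation $v$ is defined by the linear system
\begin{equation}\label{eq:lin}
\begin{gathered}
\frac d{dt}V^i_t=\big(\nabla b[r_t](X^i_t)-\lambda\big)V^i_t+b[s_t](X^i_t),\qquad V^i_0=v^i,\\
s_t=-\frac1N\sum_i\E\big[\nabla\phi(X^i_t)V^i_t\big].
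\end{gathered}
\end{equation}

\begin{lemma}\label{lem:response}
For all $t\ge0$, $\|s_t\|_\sH\le Ce^{-ct}N^{-1/2}$.
\end{lemma}

\begin{proof}
Consider the free energy
\[
\mathcal F(\mu)=\tfrac12\|y-\langle\phi,\mu\rangle\|_\sH^2+\tfrac12H\big(\mu\,|\,\mathcal N(0,I/(2\lambda))\big).
\]
By~\cite{NWS,Chizat}, it has a unique minimizer $\mu_\infty\propto\exp(2\langle r_\infty,\phi(w)\rangle_\sH-\lambda|w|^2)$, where $r_\infty$ is the residual of $\mu_\infty$, and $\W_2^2(\mu_t,\mu_\infty)\le Ce^{-ct}\mathcal F(\mu_1)$ for $t\ge1$. By Girsanov's formula, the law of $X^i_1$ has entropy at most $C(1+|\theta^i|^2)$ relative to the Gaussian above. Convexity of the entropy gives $\mathcal F(\mu_1)\le C$. Thus $\mu_t\to\mu_\infty$ and $r_t\to r_\infty$, uniformly in $N$ and $\theta\in\cE_R$.

Let $Q_{t',t}$ be the transition operators of $X^i$. For the Euler scheme~\eqref{eq:Y}, formula~\eqref{eq:bismut} and Lemma~\ref{lem:mix} give exponential decay of gradients of bounded test functions. Letting the step tend to zero, we get $\|\nabla Q_{t',t}\phi\|\le Ce^{-c(t-t')}$. Duhamel's formula turns~\eqref{eq:lin} into
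\begin{equation}\label{eq:volterra}
s_t+\int_0^tK(t,t')s_{t'}\,dt'=p_t,\qquad
K(t,t')s=\int\nabla Q_{t',t}\phi\cdot b[s]\,d\mu_{t'},
\end{equation}
where $p_t=-\frac1N\sum_i\nabla Q_{0,t}\phi(\theta^i)v^i$. Here $\|p_t\|_\sH\le Ce^{-ct}N^{-1/2}$ and $\|K(t,t')\|\le Ce^{-c(t-t')}$.

Let $K_\infty(t-t')$ be the same kernel for the stationary solution. For bounded $t-t'$, Gr\"onwall's lemma shows that $K-K_\infty\to0$ as $t'\to\infty$. Hence
\begin{equation}\label{eq:K}
\|K(t,t')-K_\infty(t-t')\|\le\omega(t')e^{-c(t-t')/2},
\end{equation}
where $\omega$ is bounded, tends to zero, and does not depend on $N$ or $\theta$.

The stationary generator $\mathcal L$ is self-adjoint in $L^2(\mu_\infty)$. It has a spectral gap, since $\mu_\infty$ is a bounded perturbation of a Gaussian measure. As $b[s]=\nabla\langle s,\phi\rangle_\sH$, we have
\[
K_\infty(t)=J^*e^{t\mathcal L}J,\qquad Js=(-2\mathcal L)^{1/2}\langle s,\phi\rangle_\sH .
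\]
Choose $\epsilon>0$ smaller than the gap and than $c/4$, and let $\|\cdot\|_\epsilon$ be the norm of $L^2([0,t_1],e^{2\epsilon t}dt;\sH)$. The function $U_t=e^{\epsilon t}\int_0^te^{(t-t')\mathcal L}Js_{t'}dt'$ is centered and solves $U'=(\mathcal L+\epsilon)U+e^{\epsilon t}Js_t$. So
\[
\langle s,K_\infty*s\rangle_\epsilon=\int_0^{t_1}\langle e^{\epsilon t}Js_t,U_t\rangle\,dt\ge\tfrac12\|U_{t_1}\|^2\ge0 .
\]
Consequently, uniformly in $t_1$,
\begin{equation}\label{eq:coercive}
\|s\|_\epsilon\le C\|s+K_\infty*s\|_\epsilon .
\end{equation}
By~\eqref{eq:volterra}, \eqref{eq:K} and Young's inequality, $\|s\|_\epsilon\le CN^{-1/2}+C\|\omega s\|_\epsilon$. After a constant time we have $C\omega\le1/2$. Before that time, Gr\"onwall's lemma gives $\|s_t\|_\sH\le CN^{-1/2}$. Therefore $\|s\|_\epsilon\le CN^{-1/2}$. Inserting this bound in~\eqref{eq:volterra} gives the pointwise estimate.
\end{proof}

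\subsection{Decay of Fisher information}

\begin{proposition}\label{prop:block}
Fix $R$. Let $T\ge2$, let $N$ be large in terms of $T$ and $R$, and let $\theta\in\cE_R$. If $f\ge0$ and $H_\theta(f)\le N$, then at the point $\theta$,
\[
\Gamma(\sP^Tf)\le CT^{-2}\Ent_{\sP^T}f+C_T\,\frac{1+H_\theta(f)}N\,\sP^T\Gamma(f).
\]
The constant $C$ does not depend on $T$.
\end{proposition}

\begin{proof}
Let $n=Tn_1$ and $H=H_\theta(f)$, and normalize $\sP^Tf(\theta)=1$. Inside expectations, $f$ stands for $f(\theta_n)$.

\medskip\noindent\emph{Step 1: exceptional neurons.}
Let $H_i$ be the entropy of the law of the noise $\xi^i$ under $f\P$, relative to its Gaussian law. Since the noises are independent under $\P$, we have $\sum_iH_i\le H$. The set $\cB=\{i:H_i>T^5\}$ thus satisfies $|\cB|\le T^{-5}H\le T^{-5}N$. Lemma~\ref{lem:defect}(ii) gives
\[
\sum_{i\in\cB}|\nabla_i\sP^Tf(\theta)|^2\le CT^{-2}H .
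\]
It remains to bound $v\cdot\nabla\sP^Tf(\theta)$ for a unit vector $v$ vanishing on $\cB$. Put $w_i=|v^i|+N^{-1/2}$, so that
\begin{equation}\label{eq:w}
\sum_lw_l^2\le4,\qquad\frac1N\sum_lw_l\le2N^{-1/2}\le2w_i .
\end{equation}

\medskip\noindent\emph{Step 2: independent neurons.}
Take $r_t$ and $s_t$ from Section~\ref{sec:response}. Let $Y^i$ solve~\eqref{eq:Y} from $\theta^i$, with $b_j=b[r_{\gamma j}]$ and noise $\xi^i$. Set $\beta^i_j=\sqrt\gamma\,b[s_{\gamma j}](Y^i_j)$. Let $\dot Y^i$ be the derivative of $Y^i$ when its starting point moves along $v^i$ and its noise along $\beta^i$. Then $(Y^i,\dot Y^i)$ is the Euler scheme for $(X^i,V^i)$.

Because $\gamma|\theta^i|\le\gamma\sqrt{RN}\le C\sqrt\gamma$, each of $X^i_t$, $V^i_t/w_i$, $r_t$ and $\sqrt Ns_t$ varies by at most $C_T\sqrt\gamma$ in $L^2$ during one step. The usual Gr\"onwall estimate for the Euler scheme gives, for $j\le n$,
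\begin{equation}\label{eq:euler}
\Big\|r_{\gamma j}-y+\frac1N\sum_i\E\phi(Y^i_j)\Big\|_\sH
+\sqrt N\Big\|s_{\gamma j}+\frac1N\sum_i\E[\nabla\phi(Y^i_j)\dot Y^i_j]\Big\|_\sH\le C_T\sqrt\gamma .
\end{equation}
We will use Hoeffding's inequality in Hilbert spaces~\cite{Pinelis}: a sum of martingale differences bounded by numbers $m_j$ has $L^p$ norm at most $C(p\sum_jm_j^2)^{1/2}$, for $p\ge2$. Let $r^N_j=y-\frac1N\sum_i\phi(Y^i_j)$. We claim that
\begin{equation}\label{eq:PoC}
\|r^N_j-r_{\gamma j}\|_{L^p}+\max_i\|\theta^i_j-Y^i_j\|_{L^p}\le C_T\sqrt{p/N}.
\end{equation}
For the first term, use~\eqref{eq:euler} and independence. For the second, let $\bar F=\E_\pi F(\cdot,z)$ and write the difference of the drifts as
\[
\big(F^i(\theta_j,z_{j+1})-F^i(Y_j,z_{j+1})\big)+\big(F^i(Y_j,z_{j+1})-\bar F^i(Y_j)\big)+b[r^N_j-r_{\gamma j}](Y^i_j).
\]
The middle terms are bounded martingale differences, and they contribute at most $C_T\sqrt{p\gamma}$. Gr\"onwall's lemma and~\eqref{eq:F} prove the claim.

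\medskip\noindent\emph{Step 3: choice of the noise direction.}
Let $a^i$ be the direction~\eqref{eq:control} for the single chain $Y^i$ and the vector $v^i$. Put
\[
S_i=\nabla^*(\beta^i-a^i),\qquad u_i=\E[S_i\,|\,Y^i_n].
\]
By Lemma~\ref{lem:response}, round number $m$ contributes to $S_i$ a term of norm $\|\cdot\|_G$ at most $Ce^{-cm}w_i$. Summing over rounds and using Lemma~\ref{lem:mix}, we obtain
\[
\|S_i\|_G\le Cw_i,\qquad\|u_i\|_G\le Ce^{-cT}w_i .
\]
Apply Lemma~\ref{lem:field} to $S_i/(Cw_i)$ and scale back. This gives $h^i$ and $q_i$, functions of $\xi^i$ alone, with $\nabla^*h^i=S_i-u_i-q_i$.

Let $Z^i$ be the derivative of $Y^i$ when its starting point moves along $v^i$ and its noise along $a^i+h^i$. By construction,
\[
Z^i_0=v^i,\qquad Z^i_n=0,\qquad|Z^i_j|\le C_Tw_i .
\]
The effect of these displacements on the residual is
\[
s^N_j=-\frac1N\sum_i\nabla\phi(Y^i_j)Z^i_j,\qquad\text{with mean }\tilde s_j=\E s^N_j .
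\]
The difference $\dot Y^i-Z^i$ is the derivative of $Y^i$ along $\beta^i-a^i-h^i$, a direction with divergence $u_i+q_i$. Hence
\[
\E[\nabla\phi(Y^i_j)(\dot Y^i_j-Z^i_j)]=\E[\phi(Y^i_j)(u_i+q_i)].
\]
With~\eqref{eq:w} and~\eqref{eq:euler}, this gives the first bound below for large $N$. The second is Hoeffding's inequality.
\begin{equation}\label{eq:s}
\|\tilde s_j-s_{\gamma j}\|_\sH\le CT^{-2}N^{-1/2},\qquad\|s^N_j-\tilde s_j\|_{L^p}\le C_T\sqrt p/N .
\end{equation}
Finally set $\tilde\beta^i_j=\sqrt\gamma\,b[\tilde s_j](Y^i_j)$ and $\ell^i=a^i+h^i-\tilde\beta^i$. We subtract $\tilde\beta^i$ because, in the true network, the interaction supplies this part of the motion.

Let $W_j$ be the derivative of the true iterate $\theta_j$ when the starting point moves along $v$ and the noise along $\ell=(\ell^i)_i$. Integrating by parts in each $\xi^i$ gives the exact identity
\begin{equation}\label{eq:IBP}
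v\cdot\nabla\sP^Tf(\theta)=\E[\nabla f\cdot W_n]-\sum_i\E\big[f\big(\nabla^*(\beta^i-\tilde\beta^i)-u_i-q_i\big)\big].
\end{equation}

\medskip\noindent\emph{Step 4: the divergence terms.}
The variables $\nabla^*(\beta^i-\tilde\beta^i)-u_i$ are independent. By~\eqref{eq:s}, each has norm $\|\cdot\|_G$ at most $CT^{-1}w_i$. By~\eqref{eq:subG}, together they contribute at most $CT^{-1}\sqrt H$ to~\eqref{eq:IBP}.

For $i\notin\cB$, Lemma~\ref{lem:field} gives $|\E[fq_i]|\le CT^{-1}w_i\sqrt{H_i}$. For $i\in\cB$ we have $w_i=N^{-1/2}$, and~\eqref{eq:subG} gives $|\E[fq_i]|\le C\sqrt{H_i/N}$. Therefore
\[
\sum_i|\E[fq_i]|\le C\big(T^{-1}+\sqrt{|\cB|/N}\big)\sqrt H\le CT^{-1}\sqrt H .
\]

\medskip\noindent\emph{Step 5: the remaining displacement.}
We have
\begin{align*}
Z^i_{j+1}&=\rho Z^i_j+\gamma\big(\nabla b[r_{\gamma j}](Y^i_j)Z^i_j+b[\tilde s_j](Y^i_j)\big)+\sqrt\gamma\,\ell^i_j,\\
(\nabla\bar F(Y_j)Z_j)^i&=\nabla b[r^N_j](Y^i_j)Z^i_j+b[s^N_j](Y^i_j).
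\end{align*}
So $U=W-Z$ starts at zero and solves $U_{j+1}=\rho U_j+\gamma\nabla F(\theta_j,z_{j+1})U_j+\gamma E_j$, where
\begin{align*}
E^i_j={}&\big((\nabla F(\theta_j,z_{j+1})-\nabla F(Y_j,z_{j+1}))Z_j\big)^i
+\big((\nabla F(Y_j,z_{j+1})-\nabla\bar F(Y_j))Z_j\big)^i\\
&+\nabla b[r^N_j-r_{\gamma j}](Y^i_j)Z^i_j+b[s^N_j-\tilde s_j](Y^i_j).
\end{align*}
By \ref{A1}, \eqref{eq:w}, \eqref{eq:PoC} and~\eqref{eq:s}, the first, third and fourth terms have $L^p$ norm at most $C_Tw_i\sqrt{p/N}$. The processes $Y$ and $Z$ do not depend on the data. Conditionally on all the Gaussian noise, the second terms are therefore martingale differences bounded by $C_Tw_i$. It follows that
\[
\Big\|\gamma\sum_{j<m}E^i_j\Big\|_{L^p}\le C_Tw_i\sqrt{p/N},\qquad m\le n .
\]
Apply Gr\"onwall's lemma to $\max_i\|U^i_j\|_{L^p}/w_i$, using~\eqref{eq:F} and~\eqref{eq:w}. Since $Z_n=0$, we get $\|W_n\|_{L^p}\le C_T\sqrt{p/N}$ for all $p\ge2$, and so $\E\exp(N|W_n|^2/C_T)\le2$. By the Cauchy--Schwarz inequality and~\eqref{eq:ent},
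\[
|\E[\nabla f\cdot W_n]|^2\le\E\Gamma(f)\,\E[f|W_n|^2]\le C_T\,\frac{1+H}N\,\sP^T\Gamma(f)(\theta).
\]
Together with~\eqref{eq:IBP} and Steps 1 and 4, this proves the proposition.
\end{proof}

\begin{proposition}\label{prop:decay}
For each $R$ there are $C,c,\eta>0$ such that, for all large $N$, all $L\ge0$ and all $f\ge0$,
\[
\Gamma(\sP^Lf)\le Ce^{-cL}\,\sP^L\Gamma(f)+e^{-\eta N}\|f\|_\infty\qquad\text{on }\cE_R .
\]
\end{proposition}

\begin{proof}
Assume $\|f\|_\infty=1$, and start the chain at $\theta\in\cE_R$. By Lemma~\ref{lem:basic}(iv) there is $R'$ such that $\P(\theta_k\notin\cE_{R'})\le e^{-N}$ for all $k$. For $0\le m\le L$ put
\[
\Theta_m=\theta_{(L-m)n_1},\qquad I_m=\E\,\Gamma(\sP^mf)(\Theta_m).
\]
Let $m+T\le L$, and set $\mathcal H=\Ent_{\sP^T(\Theta_{m+T},\cdot)}(\sP^mf)$ and $g=\sP^{m+T}f(\Theta_{m+T})$. Since $\sP^mf\le1$, we have $\mathcal H\le g\log(1/g)$. The chain rule and Lemma~\ref{lem:basic}(ii), used \emph{one round at a time}, give
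\[
\E\mathcal H\le C\sum_{m\le j<m+T}I_j .
\]
Let $\eta\le1/2$. On the event $\{\Theta_{m+T}\in\cE_{R'},\ g\ge e^{-2\eta N}\}$ we have $\mathcal H/g\le2\eta N$, so Proposition~\ref{prop:block} applies to $\sP^mf$. Outside this event, use the bound $C\mathcal H\le Cg\log(1/g)$ from Lemma~\ref{lem:basic}(iii). We find
\[
I_{m+T}\le CT^{-2}\sum_{m\le j<m+T}I_j+C_T(N^{-1}+2\eta)I_m+CNe^{-2\eta N}.
\]
Choose $T$ with $C/T\le1/4$, then $\eta$ small, and then $N$ large. None of these choices depends on $L$, and they give
\[
I_{m+T}\le\tfrac12\max_{m\le j<m+T}I_j+\tfrac12e^{-\eta N}.
\]
For $m<T$, Lemma~\ref{lem:basic}(i) gives $I_m\le C_TI_0$. By induction, $I_L\le2^{-\lfloor L/T\rfloor}C_TI_0+e^{-\eta N}$, which is the claim.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:LSI} and~\ref{thm:contraction}}\label{sec:induction}

Let $C_1$ be the constant of Lemma~\ref{lem:defect}. By Lemma~\ref{lem:basic}(iv), we can fix $R$ such that
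\begin{equation}\label{eq:far}
\nu_k(\cE_{R/4}^c)\le e^{-2C_1N}\qquad\text{for all }k .
\end{equation}
Put $\varepsilon=1/44$, and fix $L$ such that $Ce^{-cL}\le\varepsilon$ in Proposition~\ref{prop:decay}. We first show that, for large $N$,
\begin{equation}\label{eq:L2}
|\nabla\sP^L\psi|^2\le4\varepsilon\,\sP^L|\nabla\psi|^2\qquad\text{on }\cE_R .
\end{equation}
At the given point, normalize $\sP^L\psi=0$ and $\sP^L|\nabla\psi|^2=1$. Then $\sP^L(\psi^2)\le C_L$ by Lemma~\ref{lem:basic}(ii). Let $\psi_N$ be the composition of $\psi$ with a smooth nondecreasing $1$-Lipschitz function that is the identity on $[-N,N]$ and is bounded by $2N$. Proposition~\ref{prop:decay} for $f=4N+\psi_N$, and Lemma~\ref{lem:basic}(i), give
\begin{align*}
|\nabla\sP^L\psi_N|^2&\le3\varepsilon+36N^2e^{-\eta N},\\
|\nabla\sP^L(\psi-\psi_N)|&\le C_L\sP^L\big(|\nabla\psi|\one_{|\psi|>N}\big)\le C_L/N .
\end{align*}
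This proves~\eqref{eq:L2}.

\begin{proof}[Proof of Theorem~\ref{thm:LSI}]
Let $\nu=\nu_k$ and $\nu'=\nu\sP^L$. We show that
\begin{equation}\label{eq:induction}
\nu\in\LS(A)\quad\Longrightarrow\quad\nu'\in\LS(A/2+C_L),
\end{equation}
provided $N$ is large in terms of $A$. The constant $C_L$ will not depend on $A$. The laws $\nu_k$ with $k<Ln_1$ satisfy $\LS(C_L)$, so the theorem follows by induction with $A=2C_L$.

\medskip\noindent\emph{Step 1: variance.}
Let $\nu'\psi=0$. Lemma~\ref{lem:basic}(ii) gives the crude bound $\nu'\in\LS(C_L(1+A))$. By Lemma~\ref{lem:basic}(iii), \eqref{eq:ent} and~\eqref{eq:far},
\begin{align*}
\nu\big(\one_{\cE_R^c}|\nabla\sP^L\psi|^2\big)&\le C\,\E\big[\one_{\theta_k\notin\cE_R}\psi^2(\theta_{k+Ln_1})\big]\\
&\le\frac CN\big(\Ent_{\nu'}(\psi^2)+\nu'(\psi^2)\big)\le\frac{C_L(1+A)}N\,\nu'|\nabla\psi|^2 .
\end{align*}
With~\eqref{eq:L2}, this gives, for large $N$,
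\begin{equation}\label{eq:energy}
\nu|\nabla\sP^L\psi|^2\le5\varepsilon\,\nu'|\nabla\psi|^2 .
\end{equation}
Decomposing the variance, we obtain
\begin{equation}\label{eq:poincare}
\Var_{\nu'}\psi=\nu(\Var_{\sP^L}\psi)+\Var_\nu(\sP^L\psi)\le(C_L+10\varepsilon A)\,\nu'|\nabla\psi|^2 .
\end{equation}

\medskip\noindent\emph{Step 2: entropy, with a bounded defect.}
Let $\inf f>0$ and $\nu'f=1$. Put $g=\sP^Lf$ and $I=\nu'\Gamma(f)$. Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Since $\chi''$ is bounded, $\chi'^2\le C\chi(1-\chi)$. Define
\begin{gather*}
\omega(\theta,\theta')=\chi\Big(\frac{|\theta|}{\sqrt{RN}}\Big)\,\chi\Big(\frac2{\eta N}\log\frac{f(\theta')}{g(\theta)}\Big),\\
g_1(\theta)=\int\omega(\theta,\theta')f(\theta')\,\sP^L(\theta,d\theta'),\qquad g_2=g-g_1 .
\end{gather*}The cutoff satisfies
\begin{align*}
|\nabla_\theta\omega|^2&\le C\omega(1-\omega)\big(N^{-1}+N^{-2}|\nabla\log g(\theta)|^2\big),\\
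|\nabla_{\theta'}\omega|^2&\le C\omega(1-\omega)N^{-2}|\nabla\log f(\theta')|^2 .
\end{align*}
For fixed $\vartheta$, the function $f_\vartheta=\omega(\vartheta,\cdot)f$ is bounded by $e^{\eta N/2}g(\vartheta)$ and vanishes unless $\vartheta\in\cE_R$. For large $N$, both $\Gamma(f_\vartheta)$ and $\Gamma(f-f_\vartheta)$ are at most $3\Gamma(f)$. Differentiate $g_1$ through the kernel and through the cutoff. The Cauchy--Schwarz inequality gives
\[
\Gamma(g_1)(\vartheta)\le2\Gamma(\sP^Lf_\vartheta)(\vartheta)+CN^{-1}g(\vartheta)+CN^{-2}\Gamma(g)(\vartheta).
\]
The same holds for $g_2$, with $f-f_\vartheta$ in place of $f_\vartheta$. Using Proposition~\ref{prop:decay} for $g_1$ and Lemma~\ref{lem:basic}(i) for $g_2$ and $g$, we get
\[
\nu\Gamma(g_1)\le(6\varepsilon+C_LN^{-2})I+C/N,\qquad\nu\Gamma(g_2)\le C_LI+C/N .
\]

We next bound the mass of $g_2$. If $\omega<1$, then either $\theta\notin\cE_{R/4}$ or $f(\theta')>e^{\eta N/4}g(\theta)$. In the first case, \eqref{eq:ent} and~\eqref{eq:far} give
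\[
2C_1N\,\nu\big(g\one_{\cE_{R/4}^c}\big)\le\Ent_\nu g+\log2 .
\]
The second case carries mass at most $8(\eta N)^{-1}\nu(\Ent_{\sP^L}f)\le C_LI/N$. Indeed, $t\log t-t+1$ is nonnegative, and it is at least $\eta Nt/8$ for $t\ge e^{\eta N/4}$.

Entropy is convex and homogeneous, hence subadditive. Apply the hypothesis $\nu\in\LS(A)$ to $g_1$, and Lemma~\ref{lem:defect}(i) to $g_2$. For $N$ large in terms of $A$,
\begin{align*}
\Ent_\nu g&\le A\,\nu\Gamma(g_1)+C_1\nu\Gamma(g_2)+C_1N\,\nu g_2\\
&\le(6\varepsilon A+C_L)I+\tfrac12\Ent_\nu g+1 .
\end{align*}
By the chain rule, homogeneity and approximation, every $f\ge0$ therefore satisfies
\begin{equation}\label{eq:almost}
\Ent_{\nu'}f\le(12\varepsilon A+C_L)\,\nu'\Gamma(f)+2\,\nu'f .
\end{equation}

\medskip\noindent\emph{Step 3: removing the defect.}
Rothaus' lemma~\cite{BGL} states that
\[
\Ent_{\nu'}(\psi^2)\le\Ent_{\nu'}\big((\psi-\nu'\psi)^2\big)+2\Var_{\nu'}\psi .
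\]
Since $\Gamma(\psi^2)=4|\nabla\psi|^2$ where $\psi\ne0$, the bounds~\eqref{eq:poincare} and~\eqref{eq:almost} give $\nu'\in\LS(22\varepsilon A+C_L)$. This is~\eqref{eq:induction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Apply the preceding proof with $\nu_0=\delta_\theta$. Inequality~\eqref{eq:energy} then holds for every $k$. Iterating it, and using Lemma~\ref{lem:basic}(i) for the remaining steps, gives the gradient estimate.

The Wasserstein estimate follows by Kuwada's argument~\cite{Kuwada}. Let $\psi_t=\inf_u\{\psi(u)+|\cdot-u|^2/(2t)\}$, and let $\vartheta_t=(1-t)\theta+t\theta'$, which lies in $\cE_{A_0}$. For $k\ge1$ the kernel has a density, so the gradient estimate extends to bounded Lipschitz functions. For almost every $t\in(0,1)$,
\[
\frac d{dt}P_k\psi_t(\vartheta_t)\le|\theta-\theta'|\,|\nabla P_k\psi_t|(\vartheta_t)-\tfrac12P_k|\nabla\psi_t|^2(\vartheta_t)\le\tfrac12Ce^{-c\gamma k}|\theta-\theta'|^2 .
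\]
Integrate in $t$ and apply Kantorovich duality.
\end{proof}

\subsection{Uniform bias decay}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Let $\bar\nu_k=\bar\mu_{\gamma k}^{\otimes N}$. These laws also satisfy Lemma~\ref{lem:basic}(iv), so we may choose $R$ such that they satisfy~\eqref{eq:far}. Repeating the proof of~\eqref{eq:PoC} in $L^2$, with i.i.d.\ starting points of law $\bar\mu_{\gamma k}$, gives the classical finite-time bound
\[
\W_1(\bar\nu_kP_j,\bar\nu_{k+j})\le C_L,\qquad j\le Ln_1 .
\]
If $\psi$ is $1$-Lipschitz on $\cE$, then $\sP^L\psi$ is $C_L$-Lipschitz. By~\eqref{eq:L2}, it is $\frac12$-Lipschitz on the ball $\cE_R$. Composing it with the projection onto this ball yields a globally $\frac12$-Lipschitz function. This changes its value by at most $C_L|\theta|\one_{\theta\notin\cE_R}$, a quantity with bounded mean under both $\nu_k$ and $\bar\nu_k$. By duality,
\[
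\W_1(\nu_{k+Ln_1},\bar\nu_{k+Ln_1})\le\tfrac12\W_1(\nu_k,\bar\nu_k)+C_L .
\]
Hence $\sup_k\W_1(\nu_k,\bar\nu_k)\le C$.

Each discrepancy is an $N^{-1/2}$-Lipschitz function of $\theta_k$. Its mean under $\bar\nu_k$ is at most $C\kappa_N$. This follows from a variance computation for $\varphi$, and from the i.i.d.\ rates of~\cite[Theorem~1]{FG} for $\W_1$ and, in dimension one, for $\SW_1$. So $\E\Delta^{N,\circ}_k\le C\kappa_N$, and we conclude by Theorem~\ref{thm:LSI} and~\eqref{eq:herbst}.
\end{proof}

\section{Extension to non-gradient updates}\label{sec:ext}

Replace $\nabla\sigma_*(w,x)$ in~\eqref{eq:SGD} and~\eqref{eq:MF} by a vector field $\Psi(w,x)$, as happens with surrogate gradients. Accordingly, set $b[r](w)=\E_\pi[r(z)\Psi(w,x)]$. In general there is then no free energy. We keep the normalization $2\tau=1$ and assume the following.

\begin{enumerate}[label={(B\arabic*)},font=\bfseries]
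\item\label{B1} $\Psi$ is measurable and $\mathcal C^2$ in $w$. It is bounded, as are its first two derivatives in $w$.
\item\label{B2} The mean-field equation has a stationary solution $\mu_\infty$. For each $R$, $\W_1(\mu_t,\mu_\infty)\to0$ uniformly over initial laws with second moment at most $R$.
\item\label{B3} Let $K_\infty$ be the kernel~\eqref{eq:volterra} at $\mu_\infty$. The operator $I+\int_0^\infty e^{-\zeta t}K_\infty(t)\,dt$ is invertible on the complexification of $\sH$ whenever $\operatorname{Re}\zeta\ge0$.
\end{enumerate}

Conditions \ref{B2} and \ref{B3} involve only the limiting equation. They say that its equilibrium is globally attracting and linearly stable.

\begin{theorem}
Under the additional assumptions \ref{B1}--\ref{B3}, Theorems~\ref{thm:LSI}--\ref{thm:conc} hold for the modified dynamics. The constants may depend on $\sigma_*$, $\Psi$ and $\pi$, but not on $N$, $\gamma$ or $k$.
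\end{theorem}

\begin{proof}
The gradient structure was used only in Lemma~\ref{lem:response}, to obtain the convergence of $\mu_t$ and inequality~\eqref{eq:coercive}. The convergence is now~\ref{B2}.

The kernel $K_\infty$ is norm-continuous and decays exponentially. Its Laplace transform $\widehat K_\infty$ is thus holomorphic on a half-plane $\operatorname{Re}\zeta\ge-c$, and tends to zero at infinity there. By~\ref{B3}, $(I+\widehat K_\infty)^{-1}$ is bounded and holomorphic on $\operatorname{Re}\zeta\ge-\epsilon$ for some $\epsilon>0$. By the Paley--Wiener theorem, $s\mapsto s+K_\infty*s$ has a bounded causal inverse on $L^2(\R_+,e^{2\epsilon t}dt;\sH)$. This gives~\eqref{eq:coercive}. All the other estimates use only the bounds in \ref{A1}--\ref{A4} and~\ref{B1}.
\end{proof}

\end{document}
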